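\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\KL}{\mathrm{KL}(P\|Q)}
\newcommand{\avg}[1]{\langle #1\rangle}
\allowdisplaybreaks

\begin{document}
\title{Do Convolutional Networks Compress\\ Shifts Optimally?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a convolutional compressor, both the transforms and the entropy model
commute with shifts. We determine what this symmetry costs on sources
generated by a random shift, such as the circle and the ramp. With a large
number $n$ of latent positions and a factorized entropy model, the best
possible code for these two sources loses exactly
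$(n-1)\log\frac{n}{n-1}\approx 1$ nat over an exponentially wide range of
resolutions. This amounts to 8.7~dB for the circle and 4.3~dB for the ramp.
The loss persists up to rate $n\log n$, except in narrow windows whose
profile we find. For general shift sources at rates of order $\log n$, we
show that local hyperpriors recover none of the nat, while global ones
recover a part of it given by an explicit staircase.
\end{abstract}

\section{Introduction}
Sources with known entropy-distortion functions have become a standard test
of compressors based on artificial neural networks (ANNs). Wagner and
Ball\'e~\cite{WB} found that trained networks are essentially optimal for
the sawbridge at the rates they examined. Bhadane, Wagner and
Ball\'e~\cite{BWB} then characterized the optimal tradeoffs of the
\emph{circle} and the \emph{ramp}, and found that trained networks miss
them. They traced the gap to the difficulty of learning a steep function.

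Those experiments used fully-connected networks, whereas image compressors
are usually convolutional~\cite{BLS,BMSHJ}. The ramp is a randomly shifted
sawtooth, and the circle is isometric to a randomly shifted sinusoid, so
convolution builds in precisely the symmetry that these sources have. One
might expect it to be harmless, if not helpful. We ask whether a
convolutional compressor can reach the optimal tradeoff.

We show that it generally cannot, whatever its depth, width or training.
An efficient code for these sources has cells of comparable size, so its
entropy model should place nearly all of its mass on words of comparable
probability. A model that treats all positions alike, and codes them in
parallel, has trouble doing so. Its best strategy is to let a single
position carry the whole message, and the probability it can assign to
there being exactly one such position is at most about $1/e$. The cost is
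one nat.

For the factorized entropy model we obtain the cost exactly
(Theorem~\ref{thm:exact}) and follow it to much higher rates
(Theorem~\ref{thm:high}). We then turn to multi-stage models, which include
hyperpriors, and to shifts of general patterns in any dimension. If the
model has a small receptive field, the cost remains one nat for any fixed
number of stages (Theorem~\ref{thm:local}). If the model sees the whole
latent array, the cost drops each time the rate passes a multiple of
$\log n$ (Theorem~\ref{thm:global}).

\section{Preliminaries}
Logarithms are natural, $\NN=\{0,1,\dots\}$, and $H_2$ is the binary entropy
function. For $v$ in the torus $\TT^d=\RR^d/\ZZ^d$, let $|v|$ be its
sup-norm distance from $0$.

\begin{definition}
A \emph{shift source} is $X=\chi(V)$, where the \emph{phase} $V$ is uniform
on $\TT^d$ and $\chi$ is a map into a Hilbert space with
\[
\|\chi(v)-\chi(v')\|^2=\rho(v-v'),\qquad c_1|v|^s\le\rho(v)\le c_2|v|^s
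\]
for some $c_1,c_2>0$ and $s\in[1,2]$. We write $a=s/d$.
\end{definition}

The circle, $\chi(v)=(\cos2\pi v,\sin2\pi v)$, has $\rho(v)=4\sin^2\pi v$
and $a=2$. For the ramp, $\chi(v)$ is the function
$u\mapsto((u+v)\bmod1)-\frac12$ in $L^2[0,1]$, so $\rho(v)=|v|(1-|v|)$ and
$a=1$. Cyclic shifts of a smooth image with no translational symmetry give
$d=s=2$, and shifts of a small disk on a blank background give $d=2$, $s=1$.

An \emph{encoder} is a measurable function $Y$ of $V$ with countable range.
We always denote its pmf by $P$. Its distortion is
\begin{equation}\label{eq:dist}
D(Y)=\EE\|X-\EE[X\mid Y]\|^2=\tfrac12\EE\rho(V-V'),
\end{equation}
where $V$ and $V'$ are conditionally i.i.d.\ given $Y$. The
entropy-distortion function and its Lagrangian form are
\[
E(D)=\inf\{H(Y):D(Y)\le D\},\qquad
J(r)=\inf_Y\,[H(Y)+\lambda D(Y)],\quad\lambda=e^{ar}.
\]
We will see that $J(r)=r+O(1)$, so $r$ may be read as the target rate.

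The \emph{positions} are the elements of $G=(\ell^{-1}\ZZ/\ZZ)^d$, and
$n=\ell^d$ is their number. Arrays indexed by $G$ are shifted by
$(T_gy)_{g'}=y_{g+g'}$.

\begin{definition}
An \emph{$h$-stage convolutional code} consists of measurable maps
$f_1,\dots,f_h:\TT^d\to\NN$, which define the encoder
$Y=(Y_{i,g})$ by $Y_{i,g}=f_i(V+g)$, and an \emph{entropy model}
\[
Q(y)=\prod_{i=1}^h\prod_{g\in G}q_i(y_{i,g}\mid T_gy_1,\dots,T_gy_{i-1}),
\]
where the $q_i$ are conditional pmfs. Its \emph{rate} is
$R=\EE[-\log Q(Y)]=H(Y)+\KL$. The model has \emph{radius} $b$ if each $q_i$
depends on its conditioning arrays only through their entries at positions
$g'$ with $|g'|\le b$.
\end{definition}

This describes a convolutional compressor with circular padding and hard
quantization. The group $G$ consists of the shifts that commute with the
whole network, and one symbol collects all of the latents of one stage
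within one stride. Thus the channels may be arbitrarily many and may be
modeled jointly. The factorized prior~\cite{BLS} has $h=1$, the
hyperprior~\cite{BMSHJ} has $h=2$, and channel-wise~\cite{MS} and
checkerboard~\cite{He} context models add further stages. We place no
restriction on the smoothness or the receptive field of the transforms.

To construct an encoder, it suffices to choose a word $y(v)$ for each $v$
in $F=[0,1/\ell)^d$ and to set $f_i(v+g)=y_{i,g}(v)$. The phase $v+g$ then
produces the word $T_gy(v)$. For example, let $U$ be a quantizer of $F$ with
positive integer values and pmf $P_U$. The \emph{one-hot code} writes $U(v)$
at position $0$ and zeros elsewhere. With $q_1(0)=1-1/n$ and
$q_1(u)=P_U(u)/n$, its rate is
\begin{equation}\label{eq:onehot}
R=H(Y)+\kappa_n,\qquad\kappa_n=(n-1)\log\frac n{n-1}.
\end{equation}
Note that $\kappa_n<1$ and $\kappa_n\to1$.

Our asymptotic converses bound the mass that $Q$ can give to the
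\emph{window}
\[
A_w=\{y:|\log Q(y)+r|\le w\}.
\]

\begin{lemma}\label{lem:window}
As $r\to\infty$, $J(r)=r+O(1)$. Consider any sequence of encoders $Y$ and
pmfs $Q$ with $r\to\infty$ and $\EE[-\log Q(Y)]+\lambda D(Y)\le r+O(1)$.
Then $\lambda D(Y)$, $\EE(e^rP(Y))^a$, $\KL$ and $\EE|\log Q(Y)+r|$ are
bounded, and
\[
\liminf\KL\ge-\log\Big(\sup_w\limsup Q(A_w)\Big).
\]
\end{lemma}
\begin{proof}
In a cell of measure $p$, we have $|V-V'|\ge\frac12(p/2)^{1/d}$ with
conditional probability at least $1/2$. By~\eqref{eq:dist}, therefore,
$\lambda D(Y)\ge c\,\EE e^{aW}$, where $W=\log P(Y)+r$ and $c>0$ is a
constant. Since $-z+\frac c2e^{az}\ge|z|-O(1)$ on $\RR$,
\[
\EE[-\log Q(Y)]+\lambda D(Y)\ge r-O(1)+\EE|W|+\KL+\tfrac12\lambda D(Y).
\]
Taking $Q=P$ gives $J(r)\ge r-O(1)$, and a grid of $\lceil e^{r/d}\rceil^d$
cubes gives $J(r)\le r+O(1)$. The same display yields the boundedness
claims, because $\EE[Q(Y)/P(Y)]\le1$ implies
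$\EE|\log(P(Y)/Q(Y))|\le\KL+2$. In particular, $P(A_w)\ge1-O(1/w)$. By data
processing, every set $A$ satisfies
\begin{equation}\label{eq:dp}
\KL\ge-P(A)\log Q(A)-H_2(P(A)).
\end{equation}
Take $A=A_w$, pass to the limit along the sequence, and let $w\to\infty$.
\end{proof}

The constant $1/e$ enters through the following observation. It is a simple
form of the chain argument of Erd\H{o}s~\cite{Erdos}, and a relative of the
Poisson-type anticoncentration inequalities of~\cite{FKS,JKMT}.

\begin{lemma}\label{lem:chain}
Let $\xi_1,\xi_2,\ldots\ge L$ be random variables, jointly independent of a
random $K\in\NN$. For every interval $I$ of length less than $L$,
\[
\Pr(K\ge1,\ \xi_1+\dots+\xi_K\in I)\le\max_{j\ge1}\Pr(K=j).
\]
If $K$ is binomial with $n\to\infty$ trials and bounded mean, the right-hand
side is at most $1/e+o(1)$.
\end{lemma}
\begin{proof}
Given the $\xi_i$, at most one partial sum lies in $I$. The second claim
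follows from the Poisson approximation, since
$e^{-\tau}\tau^j/j!\le e^{-j}j^j/j!\le1/e$ for $j\ge1$.
\end{proof}

\section{The Factorized Model}
In this section $h=1$, so that $Q$ is the law of $n$ i.i.d.\ symbols with
pmf $q=q_1$, and the source is the circle or the ramp. Let $E_n(D)$ be the
infimum of the rates of one-stage convolutional codes with distortion at
most $D$.

It is shown in~\cite[Secs.~III-A and IV-A]{BWB} that a cell of measure $p$
has conditional distortion at least $\delta(p)$, with equality for arcs,
where
\[
\delta(p)=1-\frac{\sin^2\pi p}{(\pi p)^2}\ \text{ for the circle},\qquad
\delta(p)=\frac{p(2-p)}{12}\ \text{ for the ramp}.
\]
Both functions increase on $[0,1]$, and $\delta(p)/p^a$ has a positive limit
as $p\to0$. Let $D_N=\delta(1/N)$ be the distortion of $N$ equal arcs, and
let $\lambda_N=N/\delta'(1/N)$.

\begin{lemma}\label{lem:arcs}
For all large integers $N$, we have $\lambda_N\ge N$, $E(D_N)=\log N$, and
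\begin{equation}\label{eq:tangent}
\lambda_N(\delta(p)-D_N)\ge2(\sqrt{Np}-1)\qquad\text{for }0\le p\le1/4.
\end{equation}
\end{lemma}
\begin{proof}
The first claim holds because $\delta'(0)\le1/6$. For the circle,
$\delta(p)=2\int_0^1(1-u)(1-\cos2\pi pu)\,du$ is convex on $[0,1/4]$. The
left-hand side of~\eqref{eq:tangent} is thus at least $Np-1$, which
suffices. For the ramp, the difference between the two sides is
\[
(\sqrt{Np}-1)^2\left[1-\frac{(\sqrt p+\sqrt{1/N})^2}{2(1-1/N)}\right]\ge0.
\]
It follows that $\lambda_N(\delta(p)-D_N)\ge\log Np$ for $p\le1/4$. The same
holds for $p>1/4$, where the left-hand side is at least $\sqrt N-2$.
Averaging over cells gives $H(Y)+\lambda_N(D(Y)-D_N)\ge\log N$ for every
encoder, and equal arcs attain equality.
\end{proof}

Call a word \emph{periodic} if it is fixed by a nonzero shift, and
\emph{aperiodic} otherwise.

\subsection{The Optimal Tradeoff}
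\begin{theorem}\label{thm:exact}
There are absolute constants $n_0$ and $C$ such that, for the circle and the
ramp, if $n\ge n_0$ and $N\le2^n/C$ is a positive multiple of $n$, then
\[
E_n(D_N)=E(D_N)+(n-1)\log\frac n{n-1}.
\]
In every optimal code, almost surely exactly one position differs from a
fixed background symbol.
\end{theorem}
\begin{proof}
The one-hot code with $N/n$ equal arcs in $F$ achieves this rate,
by~\eqref{eq:onehot}. For the converse, consider a code with $D(Y)\le D_N$
and $R\le\log N+1$. The symbols $Y_g$ are identically distributed. Replacing
$q$ with their marginal does not increase the rate, so we may assume that
$R=nH(q)$. Label the most likely symbol $0$ and put $t=1-q(0)$, which is
positive since $Y$ is not constant. Define
\[
\beta=e^{-\kappa_n}=\max_{0\le u\le1}nu(1-u)^{n-1}>1/e,\qquad
S(y)=\log\frac{NQ(y)}\beta,\qquad
\varphi(z)=(1+z/3)_+^3\,e^{-z}.
\]

We first bound the contribution of each word $y$ with $P(y)>0$. Let $D_y$ be
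the conditional distortion of its cell. If $y$ is periodic, its cell is
invariant under a shift by $1/j$ for some $j\ge2$. The conditional mean is
then an average of points $\frac1j\sum_{i<j}\chi(v+i/j)$. These vanish for
the circle and have squared norm $1/(12j^2)$ for the ramp. Since
$\|\chi(v)\|^2$ equals $1$ and $1/12$, respectively, $D_y\ge1/16$ in both
cases. As $S(y)\le\log N+1$ and $\lambda_N\ge N\ge n_0$, we obtain
\begin{equation}\label{eq:periodic}
-S(y)+\lambda_N(D_y-D_N)-1>0.
\end{equation}
If $y$ is aperiodic, its $n$ shifts are distinct and equiprobable, so
$P(y)\le1/n\le1/4$. With $\nu=NP(y)$, inequality~\eqref{eq:tangent} and
maximization over $\nu\ge0$ give
\begin{align}
P(y)\big[-S(y)+\lambda_N(D_y-D_N)-1\big]
&\ge-\frac\nu N\big(3+S(y)-2\sqrt\nu\big)\nonumber\\
&\ge-\frac{(1+S(y)/3)_+^3}N=-\frac{Q(y)\varphi(S(y))}\beta.
\label{eq:aperiodic}
\end{align}
The all-zero word is periodic, and $\EE[-S(Y)]=R-\log N-\kappa_n$. Summing
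over words therefore yields
\begin{equation}\label{eq:dual}
R-\log N-\kappa_n\ge1-\frac1\beta\sum_{y\ne0,\ Q(y)>0}Q(y)\varphi(S(y)).
\end{equation}

We now show that the last sum is at most $\beta$. Let $\pi_j$ be the
binomial$(n,t)$ pmf. Draw nonzero symbols $\alpha_1,\alpha_2,\dots$
independently, with probabilities proportional to $q$, and set
$S_j=S(0)-\sum_{i\le j}\log(q(0)/q(\alpha_i))$. Grouping words by their
number of nonzero entries shows that the sum in~\eqref{eq:dual} is the
expectation of
\[
\Phi=\sum_{j=1}^n\pi_j\varphi(S_j).
\]
We have $-n\log q(0)\le R\le n\log2-\log C+1$, so $t<1/2$ when $C>e$. Also
$H(q)\ge H_2(t)\ge\log2-(1-2t)^2$, whence $n(1-2t)^2\ge\log C-1$. The
sequence $S_j$ decreases in steps of at least
\[
L=\log\frac{1-t}t\ge2(1-2t).
\]
The function $\varphi$ is unimodal, with unique maximum $\varphi(0)=1$ and
integral $2e^3/9<5$. A superlevel set of length $l$ contains at most $1+l/L$
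of the $S_j$, so integrating over levels gives
$\sum_j\varphi(S_j)\le1+5/L$. Since $\max_j\pi_j\le C_0/\sqrt{nt}$ for an
absolute constant $C_0$,
\[
\Phi\le C_0(1+5/L)/\sqrt{nt}.
\]
If $t\ge1/4$, this is at most $2C_0/\sqrt n+5C_0/\sqrt{\log C-1}$, which is
less than $1/e$ for large $n_0$ and $C$. If $T/n\le t<1/4$, it is at most
$6C_0/\sqrt T$, which is less than $1/e$ for a suitable constant $T$.

There remains the case $t<T/n$, in which $L\to\infty$ uniformly with $n$. If
$S_1>L-3$, the Poisson approximation gives
\[
\Phi\le\varphi(L-3)+(1+5/L)\max_{j\ge2}\pi_j\le2/e^2+o(1)<1/e.
\]
If $S_1\le L-3$, then $S_j\le-3$ for all $j\ge2$, and so
$\Phi=\pi_1\varphi(S_1)\le\beta$. Thus $\Phi\le\beta$ always,
and~\eqref{eq:dual} gives $R\ge\log N+\kappa_n$.

Equality forces $t=1/n$ and $S_1=0$ almost surely. Every word with two or
more nonzero entries then has $S(y)<-3$, which makes~\eqref{eq:aperiodic}
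strict. Together with~\eqref{eq:periodic}, this shows that only words with
exactly one nonzero entry can occur.
\end{proof}

At the rate $\log N+\kappa_n$, an unconstrained encoder could use about $eN$
arcs. The convolutional code therefore has about $e^a$ times the optimal
distortion, which is a loss of 8.7~dB for the circle and 4.3~dB for the
ramp.

\subsection{Higher Rates}
Some upper limit on $N$ is needed in Theorem~\ref{thm:exact}. As observed
in~\cite[Sec.~V]{BWB}, a factorized model loses nothing if the quantized
latents are independent and uniform, and this puts an arithmetic condition
on the number of cells. Under convolution, all $n$ alphabets have the same
size $m$, and the condition becomes $N\approx m^n$. The next theorem shows
that, well below rate $n\log n$, this is the only way to improve on the
one-hot code in the limit. For $x>0$ and a standard normal $Z$, let
\[
\mu(x)=\sup\big\{\EE[Z\psi(Z)]:\ \psi\ge0,\ \EE\psi(Z)=1,\
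\EE\psi(Z)^{1+a}\le e^{ax}\big\}.
\]

\begin{theorem}\label{thm:high}
For the circle or the ramp, let $n\to\infty$ and $N/n\to\infty$, and put
$\Gamma=E_n(D_N)-E(D_N)$.
\begin{enumerate}
\item If $N^{1/n}/n\to\infty$, then $\Gamma\to0$.
\item Suppose that $N^{1/n}/n\to0$. Let $m\ge2$ be an integer minimizing
$|n\log m-\log N|$, and suppose that
$n\log m-\log N\to x\in[-\infty,\infty]$ with $x\ne0$. Then
\[
\Gamma\to\begin{cases}
\min\{1,\ x-\mu(x)^2/2\}&\text{if }0<x<\infty,\\
1&\text{otherwise.}\end{cases}
\]
\end{enumerate}
\end{theorem}

Thus the loss falls toward zero as $\log N$ approaches $n\log m$ from below,
and it returns to a full nat immediately afterward.

\begin{proof}
We begin with achievability. The one-hot code with $n\lceil N/n\rceil$ arcs
gives $\limsup\Gamma\le1$. Next, any shift-invariant pmf $P$ on finitely
many aperiodic words is realized by an encoder whose cells are arcs: choose
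one word $y$ from each orbit and assign it a subinterval of $F$ of length
$P(y)$. At most $nm^{n/2}$ words over $m$ symbols are periodic. For part~1,
take $m=\lceil N^{1/n}\rceil+1$, so that at least $(m-1)^n\ge N$ words are
aperiodic. Let $P$ be uniform on them and let $q$ be uniform. The rate is
$n\log m\le\log N+2n/N^{1/n}$, which proves part~1.

In part~2, let $0<x<\infty$. Choose a bounded continuous $\psi\ge0$ with
$\EE\psi(Z)=1$ and $\EE\psi(Z)^{1+a}<e^{ax}$. By mixing with the constant
function and approximating in $L^{1+a}$, we can make $\theta=\EE[Z\psi(Z)]$
arbitrarily close to $\mu(x)$. Let $u:\{1,\dots,m\}\to[-2,2]$ have mean $0$
and variance $1$ under the uniform law, and set
$Z_n(y)=n^{-1/2}\sum_gu(y_g)$. Take $P(y)$ proportional to $\psi(Z_n(y))$ on
the aperiodic words, and $q(j)=(1+\theta u(j)/\sqrt n)/m$. By the central
limit theorem,
\[
\sum_yP(y)^{1+a}=m^{-an}\big(\EE\psi(Z)^{1+a}+o(1)\big),
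\]
so $D(Y)\le D_N$ for large $n$. Moreover,
\[
-\log Q(y)=n\log m-\theta Z_n(y)+\frac{\theta^2}{2n}\sum_gu(y_g)^2
+O(n^{-1/2}).
\]
Since $P$ has bounded density with respect to the uniform law, we have
$\EE Z_n(Y)\to\theta$ and $\frac1n\sum_g\EE u(Y_g)^2\to1$. Hence
$R-\log N\to x-\theta^2/2$.

For the converse in part~2, suppose that along a subsequence there are codes
with $D(Y)\le D_N$ and $R-\log N\to\Gamma_0<1$. We must show that
$0<x<\infty$ and $\Gamma_0\ge x-\mu(x)^2/2$. We pass to further subsequences
freely. Lemma~\ref{lem:window} applies with $r=\log N$, and
$\KL\le R-\log N$ by Lemma~\ref{lem:arcs}. So there are constants $w$ and
$\eta$ with
\begin{equation}\label{eq:heavy}
Q(A_w)\ge\eta>1/e.
\end{equation}

We first show that $q$ is nearly uniform. Esseen's inequality~\cite{Esseen}
states that a sum of i.i.d.\ variables $\xi_1,\dots,\xi_n$ lies in a given
interval of length $2w$ with probability at most
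$C_w\,(n\,\EE\min\{1,(\xi_1-\xi_2)^2\})^{-1/2}$. Apply it to the variables
$-\log q(y_g)$ under $Q$. By~\eqref{eq:heavy}, there is a number $z=z(n)$
with
\begin{equation}\label{eq:flat}
\sum_jq(j)\min\{1,(\log q(j)+z)^2\}=O(1/n).
\end{equation}
Let $B=\{j:|\log q(j)+z|\le1\}$, $m'=|B|$ and $t=1-q(B)$. Then $t=O(1/n)$
and $m'=\Theta(e^z)$. The number $K$ of entries of $y$ outside $B$ has
bounded mean under $Q$, so $A_w$ contains a word with $K=O(1)$. That word
gives $(n-K)(z-1)\le r+w$. Since $r\le n\log n$, it follows that
$z\le r/n+O(1)$, and so $m'=o(n)$.

Write $\avg\cdot$ for the uniform average over $B$. Put
$\zeta(j)=\log(m'q(j))$, so that $\avg{e^\zeta}=1-t$.
From~\eqref{eq:flat} we have $\avg{(\log q+z)^2}=O(1/n)$. Hence
$e^z(1-t)/m'=\avg{e^{\log q+z}}=1+O(n^{-1/2})$, and therefore
\[
\avg{\zeta^2}=O(1/n),\qquad\max_B\zeta^2=O(m'/n)\to0.
\]
We may assume that $n\avg{\zeta^2}\to\sigma^2$ and $nt\to\tau$, with
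$\sigma,\tau\ge0$. Expanding $e^\zeta$ gives
$n\avg\zeta\to-\tau-\sigma^2/2$.

Next we identify $m'$. Write
\[
-\log Q(y)=n\log m'-\Lambda(y)+\sum_{g:\,y_g\notin B}(-\zeta(y_g)),\qquad
\Lambda(y)=\sum_{g:\,y_g\in B}\zeta(y_g).
\]
Under $Q$, the variable $\Lambda$ has mean $n\avg{\zeta e^\zeta}=O(1)$ and
bounded variance. The other sum has $K$ terms, which are i.i.d.\ given $K$,
and each is at least $-\log(m't)\to\infty$. If $|r-n\log m'|\to\infty$, then
words with $K=0$ contribute $o(1)$ to $Q(A_w)$, and the rest contribute at
most $1/e+o(1)$ by Lemma~\ref{lem:chain}. This contradicts~\eqref{eq:heavy},
so $r-n\log m'$ is bounded. Since $r\to\infty$ and $n/m'\to\infty$, we
conclude that $m'=m$ and that $x$ is finite. The same decomposition now
shows that $Q(A_{w'}\cap\{K\ge1\})\to0$ for every fixed $w'$.
By~\eqref{eq:dp} this also holds for $P$, and since
$P(A_{w'})\ge1-O(1/w')$, we obtain $P(B^n)\to1$.

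Finally, we bound the rate. The inequality $\sum_yP(y)\delta(P(y))\le D_N$
forces $\max P\to0$, and hence $\sum_yP(y)^{1+a}\le(1+o(1))N^{-a}$. Let
$\EE_0$ denote expectation under the uniform law on $B^n$, and let
$\psi_n=m^nP$. Then
\[
\EE_0\psi_n\to1,\qquad\EE_0\psi_n^{1+a}\le e^{ax}+o(1).
\]
Jensen's inequality gives $x\ge0$, and so $x>0$. By the central limit
theorem and tightness, we may assume that under the uniform law
$(\psi_n,\Lambda)$ converges in distribution to a pair
$(\Psi,\sigma Z-\sigma^2/2-\tau)$. Here $\psi_n$ is bounded in $L^2$ because
$a\ge1$, and $\Lambda$ is bounded in $L^4$, so $\psi_n$ and $\psi_n\Lambda$
are uniformly integrable. By Fatou's lemma and Jensen's inequality,
$\EE[\Psi\mid Z]$ is feasible in the definition of $\mu(x)$. Thus
\[
\lim\EE_0[\psi_n\Lambda]\le\sigma\mu(x)-\sigma^2/2\le\mu(x)^2/2.
\]
On the other hand,
\[
R-n\log m=-\EE_0[\psi_n\Lambda]
-\EE\big[(\log Q(Y)+n\log m)\,1(Y\notin B^n)\big].
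\]
The positive part of $\log Q(Y)+r$ is bounded in $L^2$, because
$\EE(e^rP(Y))^a$ and $\EE[Q(Y)/P(Y)]$ are bounded. The last expectation in
the display is therefore at most $o(1)$, and $\Gamma_0\ge x-\mu(x)^2/2$.
\end{proof}

\section{The Local Hyperprior}
The usual remedy for a poor factorized model is to add stages. We analyze
this for an arbitrary shift source. Let $\Delta_h(n,r)$ be the infimum of
$R+\lambda D(Y)-J(r)$ over $h$-stage convolutional codes, which is the
excess in the objective used for training. Let $\Delta_h^b(n,r)$ be the same
infimum over codes whose model has radius $b$.

\begin{theorem}\label{thm:local}
Fix a shift source and $h\ge1$. If $n\to\infty$, $e^r/n\to\infty$,
$r=O(\log n)$ and $b\to0$, then $\Delta_h^b(n,r)\to1$.
\end{theorem}

The condition $b\to0$ allows the receptive field to contain any number
$o(n)$ of positions. Optimal quantizers for general shift sources are not
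known, but the following lemma makes it unnecessary to know them. Arguments
that compare a quantizer with its restrictions to small cubes are familiar
from proofs of Zador's theorem~\cite{GLL}.

\begin{lemma}\label{lem:tile}
Partition $\TT^d$ into $n'=(\ell')^d$ equal cubes, where $n'=o(e^r)$. There
is a quantizer $U$ of one cube such that the encoder $Y^*$ that reports the
cube containing $V$, together with $U$ applied to the offset of $V$ in that
cube, has $H(Y^*)+\lambda D(Y^*)\le J(r)+o(1)$.
\end{lemma}
\begin{proof}
Let $Y$ attain $J(r)$ to within $o(1)$, and let $V'$ be as
in~\eqref{eq:dist}. By Lemma~\ref{lem:window} and $s\ge1$, we have
$\EE|V-V'|\le(2D(Y)/c_1)^{1/s}=O(e^{-r/d})$. Lift $V$ and $V'$ to points of
$\RR^d$ at distance $|V-V'|$. For $\theta\in[0,1)^d$, put
\[
C_\theta=\lfloor\ell'(V+\theta)\rfloor\bmod\ell',\qquad
W_\theta=\lfloor\ell'(V+\theta)\rfloor-\lfloor\ell'(V'+\theta)\rfloor\in\ZZ^d.
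\]
The average of $\EE\|W_\theta\|_1$ over $\theta$ is at most
$d\ell'\,\EE|V-V'|\to0$. Choose $\theta$ no worse than this average. An
integer vector whose expected norm tends to zero has entropy tending to
zero, so
\[
H(C_\theta\mid Y)=H(C_\theta\mid Y,V')\le H(W_\theta)\to0.
\]
Thus the encoder $(C_\theta,Y)$ has Lagrangian at most $J(r)+o(1)$. This
Lagrangian is $\log n'$ plus the average, over the cubes, of the Lagrangian
of $Y$ conditioned on the cube. Let $U$ be the restriction of $Y$ to the
best cube. By~\eqref{eq:dist}, translating it does not change its
distortion.
\end{proof}

For the converse we need one fact about $n$ i.i.d.\ symbols whose most
likely value is $0$. A word with $K$ nonzero entries has probability at most
$\min\{\binom nK^{-1},2^{-K}\}$. Hence, for fixed $k$,
\begin{equation}\label{eq:sparse}
\text{every word with more than $k$ nonzero entries has probability }
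O(n^{-k-1}).
\end{equation}

\begin{lemma}\label{lem:local}
Fix $h$ and $w$. If $n\to\infty$, $r\to\infty$, $r=O(\log n)$ and $b\to0$,
then $h$-stage models of radius $b$ satisfy $\limsup Q(A_w)\le1/e$.
\end{lemma}
\begin{proof}
Fix $k$ with $e^r=o(n^{k+1})$. Relabel the symbols, one stage at a time, so
that $0$ is the most likely symbol of $q_i$ in the all-zero context. Let
$1-t_i$ be its probability. We may assume that
$nt_i\to\tau_i\in[0,\infty]$ for each $i$.

Generate $y\sim Q$ from independent uniform variables $\omega_{i,g}$, by
letting $y_{i,g}$ be the $\omega_{i,g}$-quantile of its conditional law.
Call $g$ a \emph{seed} of stage $i$ if $\omega_{i,g}>1-t_i$. In an all-zero
context, $y_{i,g}\ne0$ exactly when $g$ is such a seed. By induction, every
nonzero entry of stage $i$ is within distance $(i-1)b$ of a seed of stage at
most $i$.

Suppose that some $\tau_i$ is infinite, and take the first such $i$. The
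number of seeds of earlier stages is bounded in probability, and a ball of
radius $hb$ contains $o(n)$ positions. With probability tending to one,
then, at least $n/2$ positions see an all-zero context in stage $i$. Their
symbols are conditionally i.i.d., and with probability tending to one more
than $k$ of them are nonzero. In that event $Q(y)=O(n^{-k-1})=o(e^{-r})$
by~\eqref{eq:sparse}. So $Q(A_w)\to0$.

Now suppose that all $\tau_i$ are finite. Then $Q(0)$ is bounded away from
zero, so $0\notin A_w$ eventually. The number $K$ of positions that are
seeds of some stage is binomial with bounded mean. With probability tending
to one, these positions are more than $4hb$ apart. Write
\[
\log\frac{Q(0)}{Q(y)}=\sum_gc_g,\qquad
c_g=\sum_{i=1}^h\log\frac{1-t_i}{q_i(y_{i,g}\mid T_gy_1,\dots,T_gy_{i-1})}.
\]
The term $c_g$ is a function of the variables $\omega$ within distance $hb$
of $g$. It is the same function for every $g$, and it vanishes unless there
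is a seed within that distance. Condition on a set of seed positions that
are more than $4hb$ apart. The sums of $c_g$ over the balls of radius $hb$
around them are then i.i.d. Their common law is that of $\log(Q(0)/Q(y))$
given $K=1$. When $K=1$ we have $y\ne0$, and the first nonzero stage of $y$
shows that $Q(y)\le\max_it_i=O(1/n)$. Each of the sums is therefore at least
$\log n-O(1)$, and Lemma~\ref{lem:chain} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Apply Lemma~\ref{lem:tile} with $n'=n$, and use its quantizer in the one-hot
code, leaving the later stages constant. By~\eqref{eq:onehot},
$\limsup\Delta_h^b\le1$. Conversely, codes within $o(1)$ of the infimum
satisfy the hypothesis of Lemma~\ref{lem:window}, and their excess is at
least $\KL$. Lemmas~\ref{lem:window} and~\ref{lem:local} give
$\liminf\KL\ge1$.
\end{proof}

\section{Enlarging the Receptive Field}
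A model that sees all of the earlier stages has two new abilities. If no
position has been active, it can try again. If several have been active, it
can use their arrangement to select one of them, and shorten the remaining
message to make up for the rate already spent. The second option is
available only if the arrangement has not itself used up the rate, which
limits the number of active positions to $k=\lfloor r/\log n\rfloor$. These
two abilities turn out to account for the entire gain. Define
\begin{equation}\label{eq:beta}
\beta_{1,k}=\frac1e,\qquad
\beta_{h,k}=\max_{\tau\ge0}\ e^{-\tau}\Big(\beta_{h-1,k}
+\sum_{j=1}^k\frac{\tau^j}{j!}\Big).
\end{equation}
The maximum is attained at $\tau=(k!\,(1-\beta_{h-1,k}))^{1/k}>0$, and
$\beta_{h,k}<1$.

\begin{theorem}\label{thm:global}
Fix a shift source and $h,k\ge1$. If $n\to\infty$, $e^r/n^k\to\infty$ and
$e^r/n^{k+1}\to0$, then
\[
\Delta_h(n,r)\to-\log\beta_{h,k}.
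\]
\end{theorem}
\begin{proof}
A one-stage model has radius $0$, so the case $h=1$ is contained in
Theorem~\ref{thm:local}. For the converse in general, by
Lemma~\ref{lem:window} it suffices to show that
$\limsup Q(A_w)\le\beta_{h,k}$ whenever $r\to\infty$ and $e^r=o(n^{k+1})$.
We use induction on $h$, starting from Lemma~\ref{lem:local}.

Let $0$ be the most likely symbol of $q_1$, let $t=1-q_1(0)$, and let $K$ be
the number of nonzero entries of $y_1$. By~\eqref{eq:sparse},
$A_w\subset\{K\le k\}$ for large $n$. We may assume that
$nt\to\tau\in[0,\infty]$. If $\tau=\infty$, then $Q(A_w)\to0$. Otherwise,
$K$ is asymptotically Poisson with mean $\tau$. The array $y_1=0$ is fixed
by every shift, so conditioned on it the remaining stages form an
$(h-1)$-stage model. The event $A_w$ becomes the window for that model with
$r$ replaced by $r+n\log(1-t)=r-O(1)$. Hence
\[
\limsup Q(A_w)\le e^{-\tau}\beta_{h-1,k}
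+\sum_{j=1}^ke^{-\tau}\frac{\tau^j}{j!}\le\beta_{h,k}.
\]

For achievability, choose a multiple $\ell'$ of $\ell$ such that
$n'=(\ell')^d$ satisfies $n'/n^k\to\infty$ and $n'=o(e^r)$. Let $U$ and
$Y^*$ be as in Lemma~\ref{lem:tile}. The set $F$ consists of $M=n'/n$ of the
small cubes. Put $t_i=\tau_i/n$, where $\tau_h=1$ and, for $i<h$, $\tau_i$
is the maximizer that defines $\beta_{h-i+1,k}$.

Consider the nonempty subsets of $G$ that have at most $k$ elements and are
not fixed by any nonzero shift. From each translation class, choose a
representative containing $0$. A \emph{pattern} is a pair $(i,B)$ with $i<h$
and $B$ a representative, or else the pair $(h,\{0\})$. Give it the weight
\[
\pi(i,B)=n\,t_i^{|B|}(1-t_i)^{n-|B|}\prod_{j<i}(1-t_j)^n.
\]
A set of size $j\le k$ that is fixed by some $g\ne0$ has $jg=0$, and it is a
union of at most $j/2$ cosets of the group generated by $g$. There are only
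$O(n^{j/2})$ such sets, so excluding them has a vanishing effect on the
total weight. By~\eqref{eq:beta}, the total weight tends to $\beta_{h,k}$.
Each weight is $\Omega(n^{1-k})$, while $M/n^{k-1}\to\infty$. We can thus
distribute the $M$ cubes among the patterns so that, uniformly, $(i,B)$
receives
\[
M(i,B)=(1+o(1))\,M\pi(i,B)/\beta_{h,k}
\]
of them.

Let $v\in F$ lie in a cube assigned to $(i,B)$. Its \emph{label} is a
positive integer that encodes the value of $U$ and the rank of the cube
among these $M(i,B)$. The word $y(v)$ has the label at position $0$ of stage
$h$. If $i<h$, it also has the indicator of $B$ in stage $i$. All other
entries are zero. Since $B$ is not fixed by a nonzero shift, the resulting
encoder has the same cells as $Y^*$.

The model is as follows. While all earlier stages are zero, a symbol of
stage $i$ is nonzero with probability $t_i$. The nonzero value is $1$ if
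$i<h$, and it has the law of the label of $(h,\{0\})$ if $i=h$. Once the
first nonzero stage $i<h$ displays a translate $B+g$ of a representative,
the position $g$ is determined. The model then predicts zeros with
certainty, except at position $g$ of stage $h$, where it uses the law of the
label of $(i,B)$. In any other context it predicts zero. These rules commute
with shifts, and
\[
Q(y(v))=\frac{\pi(i,B)}n\cdot\frac{P_U(U)}{M(i,B)}
=(\beta_{h,k}+o(1))\frac{P_U(U)}{n'}.
\]
Therefore $R=H(Y^*)-\log\beta_{h,k}+o(1)$, as required.
\end{proof}

\begin{table}[!ht]
\centering
\caption{The limiting loss $-\log\beta_{h,k}$, in nats.}
\label{tab:loss}
\begin{tabular}{c|cccc}
&$h=1$&$h=2$&$h=3$&$h=4$\\\hline
$k=1$&1&0.63&0.47&0.37\\
$k=2$&1&0.37&0.21&0.13\\
$k=3$&1&0.23&0.10&0.05
\end{tabular}
\end{table}

Table~\ref{tab:loss} lists some values. The construction used only the
condition $e^r/n^k\to\infty$, and $\beta_{2,k}\to1$ as $k\to\infty$. So a
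single global hyperprior is asymptotically optimal once $r/\log n\to\infty$.
By contrast, for the circle and the ramp the factorized model needs a rate
of about $n\log n$ before its loss disappears for good.

\section{Discussion}
Matching the symmetry of a compressor to that of its source has a price. It
is paid in the entropy model: the converses of
Theorems~\ref{thm:high}, \ref{thm:local} and~\ref{thm:global} never use the
equivariance of the encoder, and none of the converses uses continuity. A
model with access to absolute position, through zero padding or through a
sequential scan~\cite{MBT}, is outside their scope and can escape the loss.
For instance, if $d=1$ and $n$ divides $N$, the encoder
$f_1(v)=\lfloor Nv\rfloor$ makes each symbol a function of its neighbor, and
a scan codes it at rate exactly $\log N$.

Earlier studies of suboptimality in ANN-based compressors concern the
learning of discontinuous maps~\cite{BWB,OBBWE} and the shape of the
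quantization cells~\cite{LHS}. Recent experiments of Zafari et
al.~\cite{ZZSJ} attribute much of the gap on a sparse source to mismatch of
the learned prior. For a given representation, it is well known that coding
symbols in parallel costs their conditional total correlation; see,
e.g.,~\cite{LZXL}. Painsky, Rosset and Feder~\cite{PRF} minimize total
correlation over relabelings of a given discrete source. Our bounds optimize
over the quantizer, the representation and the prior together, and to our
knowledge they are the first to determine the entropy-distortion cost of
weight sharing. Symmetry plays a different role in~\cite{DBUM}, where the
group element is discarded to save rate. Here it is the message.

The optimal codes resemble protocols for breaking symmetry among identical
agents. The constant $1/e$ is the throughput of slotted
ALOHA~\cite{Roberts}. Retrying after silence, and extracting a leader from
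an aperiodic configuration, are ideas from leader election on anonymous
rings~\cite{IR}. Although our encoders are deterministic, the entropy model
acts as such a protocol, and the excess rate is the negative logarithm of
its probability of success.

We have not determined the loss at the transitions $N\sim m^n$,
$N^{1/n}=\Theta(n)$ and $e^r=\Theta(n^k)$, and our constructions ignore
smoothness and trainability. Also, one nat is significant for a source with
few degrees of freedom, but negligible for an entire photograph. Whether the
loss is incurred once per feature, when a signal has many features and the
analysis transform is local as well, remains open.

\begin{thebibliography}{99}
\bibitem{WB} A.~B. Wagner and J.~Ball\'e, ``Neural networks optimally
compress the sawbridge,'' in \emph{Proc. Data Compression Conf.}, 2021.
\bibitem{BWB} S.~Bhadane, A.~B. Wagner, and J.~Ball\'e, ``Do neural networks
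compress manifolds optimally?'' in \emph{Proc. IEEE Inf. Theory Workshop},
2022. Extended version: arXiv:2205.08518.
\bibitem{BLS} J.~Ball\'e, V.~Laparra, and E.~P. Simoncelli, ``End-to-end
optimized image compression,'' in \emph{Proc. ICLR}, 2017.
\bibitem{BMSHJ} J.~Ball\'e, D.~Minnen, S.~Singh, S.~J. Hwang, and
N.~Johnston, ``Variational image compression with a scale hyperprior,'' in
\emph{Proc. ICLR}, 2018.
\bibitem{MS} D.~Minnen and S.~Singh, ``Channel-wise autoregressive entropy
models for learned image compression,'' in \emph{Proc. IEEE ICIP}, 2020.
\bibitem{He} D.~He, Y.~Zheng, B.~Sun, Y.~Wang, and H.~Qin, ``Checkerboard
context model for efficient learned image compression,'' in \emph{Proc.
CVPR}, 2021.
\bibitem{Erdos} P.~Erd\H{o}s, ``On a lemma of Littlewood and Offord,''
\emph{Bull. Amer. Math. Soc.}, vol.~51, pp.~898--902, 1945.
\bibitem{FKS} J.~Fox, M.~Kwan, and L.~Sauermann, ``Combinatorial
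anti-concentration inequalities, with applications,'' arXiv:1905.12142, 2019.
\bibitem{JKMT} V.~Jain, M.~Kwan, D.~Mubayi, and T.~Tran, ``The
edge-statistics conjecture for hypergraphs,'' arXiv:2505.03954, 2025.
\bibitem{Esseen} C.-G. Esseen, ``On the concentration function of a sum of
independent random variables,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol.~9,
pp.~290--308, 1968.
\bibitem{GLL} R.~M. Gray, T.~Linder, and J.~Li, ``A Lagrangian formulation
of Zador's entropy-constrained quantization theorem,'' \emph{IEEE Trans.
Inf. Theory}, vol.~48, no.~3, 2002.
\bibitem{MBT} D.~Minnen, J.~Ball\'e, and G.~Toderici, ``Joint autoregressive
and hierarchical priors for learned image compression,'' in \emph{Proc.
NeurIPS}, 2018.
\bibitem{OBBWE} E.~\"Ozy{\i}lkan \emph{et al.}, ``Breaking smoothness: The
struggles of neural compressors with discontinuous mappings,'' in
\emph{NeurIPS Workshops}, 2024.
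\bibitem{LHS} E.~Lei, H.~Hassani, and S.~Saeedi Bidokhti, ``Approaching
rate-distortion limits in neural compression with lattice transform
coding,'' in \emph{Proc. ICLR}, 2025.
\bibitem{ZZSJ} A.~Zafari, J.~Zhang, S.~Saeedi Bidokhti, and S.~Jalali, ``On
the optimality of neural compression for structured stationary sources,''
arXiv:2612.05961, 2026.
\bibitem{LZXL} Z.~Li, L.~Zheng, Y.~Xu, and M.~Li, ``Entropy is invariant,
codelength is not: Representation and conditional factorization in neural
lossless image compression,'' arXiv:2611.37312, 2026.
\bibitem{PRF} A.~Painsky, S.~Rosset, and M.~Feder, ``Generalized independent
component analysis over finite alphabets,'' \emph{IEEE Trans. Inf. Theory},
vol.~62, no.~2, 2016.
\bibitem{DBUM} Y.~Dubois, B.~Bloem-Reddy, K.~Ullrich, and C.~J. Maddison,
``Lossy compression for lossless prediction,'' in \emph{Proc. NeurIPS}, 2021.
\bibitem{Roberts} L.~G. Roberts, ``ALOHA packet system with and without
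slots and capture,'' \emph{Comput. Commun. Rev.}, vol.~5, no.~2, 1975.
\bibitem{IR} A.~Itai and M.~Rodeh, ``Symmetry breaking in distributed
networks,'' \emph{Inform. and Comput.}, vol.~88, no.~1, 1990.
\end{thebibliography}
\end{document}
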